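\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}

\title{Analytic Distribution of Classifier-Free Guidance\\ via Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifier-free guidance (CFG) drives a diffusion sampler with the score of $p_t^\omega q_t^{1-\omega}$, yet its output generally does not follow that product. Jiang and Ma expressed the true output density of the guided probability flow ODE by two path-integral formulas, and extended one of them to time-dependent guidance. We give a short proof of all three. Up to a constant, the output density is a weighted geometric mean of the pullbacks of $p_T$ and $q_T$ under the guided flow. The product rule determines the first pullback, and a symmetry determines the second. No evolution equation for the product, its normalizing constant, or the sampled density is needed. The proof also identifies the constant in the formulas, requires the product to be integrable only at the terminal time, and covers every bounded measurable schedule.
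\end{abstract}

\section{Introduction}

A diffusion model~\cite{sohl,ho2020,song} connects a data distribution to noise through a path of densities, and generates samples by traversing that path backward. The traversal can be deterministic: the probability flow ODE~\cite{song}, whose velocity is built from the score, carries each density on the path to the others.

Conditional samplers usually modify this ODE by \emph{classifier-free guidance} (CFG)~\cite{cfg}. Given a conditional path $p_t$, a reference path $q_t$, and a strength $\omega$, they follow the field
\[
  \omega\nabla\log p_t+(1-\omega)\nabla\log q_t=\nabla\log\bigl(p_t^\omega q_t^{1-\omega}\bigr).
\]
In general the resulting flow transports none of $p_t$, $q_t$, or their normalized product.

Jiang and Ma~\cite[Theorems 4.2 and 4.3]{jm} found the density that it does produce. Their proof derives a Fokker--Planck equation for the normalized product and then a transport equation for a density ratio. Further calculations convert one form of the answer into the other and handle a variable $\omega$. Several intermediate quantities, including $\omega'$ and the derivative of the normalizing constant, are absent from the final formulas. This suggests a question: \emph{can the formulas be obtained without differentiating the product at all?}

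In this work, we show that they can. Let $X_T$ be the guided flow from the stopping time $t_0$ to the terminal time $T$, let $J_T$ be its Jacobian determinant, and let $Z_T=\int p_T^\omega q_T^{1-\omega}$. Because the two exponents sum to one, the Jacobian in the change-of-variables formula can be shared between the factors, and the output density $\hat r_{t_0}$ satisfies
\[
  Z_T\,\hat r_{t_0}=\bigl(p_T(X_T)\,J_T\bigr)^{\omega}\,\bigl(q_T(X_T)\,J_T\bigr)^{1-\omega}.
\]
Each factor solves a scalar linear ODE, and a symmetry exchanges the two ODEs. We contribute the following.

\begin{enumerate}[leftmargin=*]
  \item \textbf{Proof: one calculation for all formulas.} A single differentiation along the flow (Theorem~\ref{thm:pull}) yields both constant-guidance formulas (Theorem~\ref{thm:const}) and the time-dependent formula (Theorem~\ref{thm:time}) by substitution. The argument, given in full in Appendix~\ref{app:proofs}, uses only multivariable calculus.
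  \item \textbf{Scope: fewer hypotheses and an explicit constant.} The normalization constant is $Z_T$. We need no decay condition at infinity, no integrability of the product before time $T$, and no derivative of the schedule.
\end{enumerate}

\section{Preliminaries}
\label{sec:prelim}

\subsection{Diffusion Models}

Fix $0<t_0<T$. The marginal densities of the noising process $dx=f(x,t)\,dt+g(t)\,dw$ on $\R^n$ obey the Fokker--Planck equation
\begin{equation}
  \partial_t p_t=-\nabla\cdot(fp_t)+\tfrac12g^2\Delta p_t.
  \label{eq:fp}
\end{equation}
The regularity of the coefficients is implicit in~\cite{jm}, whose proof differentiates $f$ in $x$. We likewise take $f$ to be $C^1$ in $x$, with $f$, $D_xf$ and $g$ Borel and bounded on compact subsets of $[t_0,T]\times\R^n$. Appendix~\ref{app:rough} shows that the results also hold without any derivative of $f$.

\subsection{Classifier-Free Guidance}

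Let $p_t$ and $q_t$ be positive solutions of~\eqref{eq:fp}. A \emph{schedule} is a bounded Borel function $\omega:[t_0,T]\to\R$. This class includes the constants and the $W^{1,1}$ schedules of~\cite{jm}. The guided sampler integrates $\dot x=u_t(x)$ from $T$ down to $t_0$, where
\begin{equation}
  u_t=f(\cdot,t)-\tfrac12g^2(t)\bigl(\omega(t)\nabla\log p_t+(1-\omega(t))\nabla\log q_t\bigr).
  \label{eq:u}
\end{equation}

\subsection{Liouville's Formula}

We say that $u$ \emph{generates a unique $C^1$ flow} if
\begin{equation}
  X_s^x=x+\int_{t_0}^s u_\tau(X_\tau^x)\,d\tau,\qquad s\in[t_0,T],
  \label{eq:flow}
\end{equation}
has a unique solution for each $x$, each map $X_s:x\mapsto X_s^x$ is a $C^1$ diffeomorphism of $\R^n$, and $X$ and $D_xX$ are continuous in $(s,x)$. The determinant $J_s(x)=\det D_xX_s^x$ starts at $1$ and never vanishes, so it is positive. Differentiating~\eqref{eq:flow} in $x$ gives $\partial_sD_xX_s=Du_s(X_s)\,D_xX_s$. The rule $(\det M)'=\operatorname{tr}(M'M^{-1})\det M$ then gives Liouville's classical formula
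\begin{equation}
  \partial_sJ_s(x)=(\nabla\cdot u_s)(X_s^x)\,J_s(x).
  \label{eq:liouville}
\end{equation}
All functions that we differentiate along a trajectory are Lipschitz in $s$. Identities for their derivatives hold for almost every $s$ and may be integrated.

\section{Related Work}
\label{sec:related}

\subsection{Densities Along Flows}

Formula~\eqref{eq:liouville} is the instantaneous change of variables of Chen et al.~\cite{node}, which Song et al.~\cite{song} used to compute diffusion likelihoods. Following a density along a flow that does not transport it is also an established idea. It underlies the escorted simulations of Vaikuntanathan and Jarzynski~\cite{vj}, the importance weights of Tian et al.~\cite{lfis}, and the density tracking of Karczewski et al.~\cite{cartoon} and Skreta et al.~\cite{superdiff}. Antipov et al.~\cite[Theorem 4.1]{antipov} gave an ODE for the log-ratio of two probability paths along a third velocity field. Our Theorem~\ref{thm:pull} is an instance of this known principle, and we prove it directly.

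\subsection{Theoretical Understanding of CFG}

Bradley and Nakkiran~\cite{bn} and Chidambaram et al.~\cite{chid} showed that guided samplers can miss the product distribution. Skreta et al.~\cite[Proposition 3.1]{fkc} obtained the weight $\frac12g^2\omega(\omega-1)\|\nabla\log p_t-\nabla\log q_t\|^2$ for a corrected SDE sampler from the evolution equation of the product. The formulas proved here are due to Jiang and Ma~\cite{jm}.

Two further works contain the integrands of Theorem~\ref{thm:pull}. Esmati et al.~\cite{esmati} observed that adding a velocity $h$ preserves the path $p_t$ exactly when $\nabla\cdot h+h\cdot\nabla\log p_t=0$. Chen, Xu and Bu~\cite[Lemmas 2 and 3]{cxb} derived trajectory formulas for a consistency score and a KL divergence under variance-exploding dynamics; their KL formula is an averaged form of~\eqref{eq:Q}. What we add is the reduction of all the formulas of~\cite{jm} to one such identity, by sharing the Jacobian between the two marginals and exchanging their roles.

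\section{Distribution of Classifier-Free Guidance}
\label{sec:main}

Section~\ref{sec:problem} fixes the hypotheses, and Section~\ref{sec:pull} computes the two pullbacks. The sampled density follows for constant guidance in Section~\ref{sec:const} and for general schedules in Section~\ref{sec:time}.

\subsection{Problem Formulation}
\label{sec:problem}

We use three hypotheses, each of which is also assumed in~\cite{jm}.
\begin{enumerate}[label=(H\arabic*),leftmargin=*]
  \item The densities $p,q\in C^{1,2}([t_0,T]\times\R^n)$ are positive and solve~\eqref{eq:fp}.
  \item The guided velocity~\eqref{eq:u} generates a unique $C^1$ flow $X$.
  \item The integral $Z_T=\int_{\R^n}p_T^{\omega(T)}q_T^{1-\omega(T)}\,dx$ is finite.
\end{enumerate}
The sampler draws $\xi$ from $\tilde r_T=Z_T^{-1}p_T^{\omega(T)}q_T^{1-\omega(T)}$ and returns $X_T^{-1}(\xi)$. We write $\hat r_{t_0}$ for the density of this output, and set
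\[
  L_s=\log p_s-\log q_s,\qquad
  A^p_s=\Delta L_s+\nabla L_s\cdot\nabla\log p_s,\qquad
  A^q_s=\Delta L_s+\nabla L_s\cdot\nabla\log q_s.
\]
Trajectories are compact, so every path integral below has a bounded integrand and is finite.

\subsection{Pullbacks of the Two Marginals}
\label{sec:pull}

The pullbacks of $p_s$ and $q_s$ under the guided flow are
\[
  P_s(x)=p_s(X_s^x)\,J_s(x),\qquad Q_s(x)=q_s(X_s^x)\,J_s(x).
\]
They are the densities the sampler would output if it were started at time $s$ from $p_s$ and from $q_s$, respectively.

\begin{theorem}[Pullbacks under the guided flow]
\label{thm:pull}
Under (H1) and (H2), for any schedule $\omega$ and every $x\in\R^n$,
\begin{align}
  P_T(x)&=p_{t_0}(x)\exp\Bigl(-\frac12\int_{t_0}^Tg^2(s)\,(\omega(s)-1)\,A^p_s(X_s^x)\,ds\Bigr),\label{eq:P}\\
  Q_T(x)&=q_{t_0}(x)\exp\Bigl(-\frac12\int_{t_0}^Tg^2(s)\,\omega(s)\,A^q_s(X_s^x)\,ds\Bigr).\label{eq:Q}
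\end{align}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:pull}.
\end{proof}

For $\omega\equiv1$, equation~\eqref{eq:P} is the familiar fact that the probability flow ODE transports $p_t$. For $\omega\equiv0$, equation~\eqref{eq:Q} says the same of $q_t$.

\subsection{Exact Sampling Distribution}
\label{sec:const}

The next statement is the main theorem of Jiang and Ma~\cite[Theorem 4.2]{jm}, with their constant $Z'$ identified as $Z_T$.

\begin{theorem}[Constant guidance]
\label{thm:const}
Let $\omega\in\R$ be constant and assume (H1)--(H3). Then
\begin{equation}
  \hat r_{t_0}(x)=\frac{p_{t_0}^\omega(x)\,q_{t_0}^{1-\omega}(x)}{Z_T}
  \exp\Bigl(-\frac{\omega(\omega-1)}2\int_{t_0}^Tg^2(s)\,\|\nabla L_s(X_s^x)\|^2\,ds\Bigr),
  \label{eq:product}
\end{equation}
and also
\begin{equation}
  \hat r_{t_0}(x)=\frac{p_{t_0}(x)}{Z_T}\Bigl(\frac{p_T(X_T^x)}{q_T(X_T^x)}\Bigr)^{\omega-1}
  \exp\Bigl(-\frac{\omega-1}2\int_{t_0}^Tg^2(s)\,A^p_s(X_s^x)\,ds\Bigr).
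  \label{eq:laplace}
\end{equation}
If $p_T=q_T$, then both $Z_T$ and the ratio $p_T/q_T$ equal one and can be omitted.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:const}.
\end{proof}

The two formulas are the two sides of the identity $P_T^\omega Q_T^{1-\omega}=P_T\,(P_T/Q_T)^{\omega-1}$. On the left, the terms $\Delta L_s$ from~\eqref{eq:P} and~\eqref{eq:Q} receive opposite coefficients. This explains why~\eqref{eq:product} contains no second derivatives.

\subsection{Time-Dependent Guidance}
\label{sec:time}

Theorem~\ref{thm:pull} already allows $\omega$ to vary, so schedules require no further calculation. For $\omega\in W^{1,1}$, the following result is~\cite[Theorem 4.3]{jm}.

\begin{theorem}[General schedules]
\label{thm:time}
Let $\omega$ be any schedule and assume (H1)--(H3). Then
\begin{equation}
  \hat r_{t_0}(x)=\frac{p_{t_0}(x)}{Z_T}\Bigl(\frac{p_T(X_T^x)}{q_T(X_T^x)}\Bigr)^{\omega(T)-1}
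  \exp\Bigl(-\frac12\int_{t_0}^Tg^2(s)\,(\omega(s)-1)\,A^p_s(X_s^x)\,ds\Bigr).
  \label{eq:time}
\end{equation}
If $p_T=q_T$, then $Z_T$ and the ratio $p_T/q_T$ can again be omitted.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:time}.
\end{proof}

In particular, the formula applies to interval guidance~\cite{interval}, whose schedule has jumps and therefore lies outside $W^{1,1}$.

\begin{remark}
Practical samplers start from a Gaussian rather than from $\tilde r_T$. For any starting density $\pi$, the output density is $\pi(X_T)J_T=(\pi/p_T)(X_T)\,P_T$. It is therefore also determined by~\eqref{eq:P}, and (H3) is not needed.
\end{remark}

\section{Comparison with Earlier Arguments}
\label{sec:compare}

The only earlier proof of these theorems that we know of is in~\cite[Appendix A]{jm}. It has five stages:
\begin{enumerate}[leftmargin=*]
  \item expanding the Laplacian of $p_t^\omega q_t^{1-\omega}$ to find its evolution equation;
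  \item differentiating $Z_t=\int p_t^\omega q_t^{1-\omega}$, using a decay condition at infinity;
  \item deriving a PDE for the ratio of the sampled density to the normalized product, and solving it along characteristics;
  \item computing $\frac{d}{ds}L_s(X_s^x)$ to pass from~\eqref{eq:product} to~\eqref{eq:laplace};
  \item repeating the first three stages with a term in $\omega'$, which is then removed by integration by parts.
\end{enumerate}
We replace all five by the two identities~\eqref{eq:flux} and~\eqref{eq:ode}, followed by substitution. No stronger outside result is used in exchange: Liouville's formula is the trajectory form of the continuity equation, from which the third stage starts.

Parts of the result could also be assembled from the works in Section~\ref{sec:related}. Applying the ratio ODE of~\cite{antipov} to the sampled path and $p_t$ leads to~\eqref{eq:time}. That route introduces the continuity equation and the score of the unknown density, and it leaves~\eqref{eq:product} still to be derived. Starting from~\cite{fkc} retains the calculation of the first stage. Our proof uses neither the product's evolution equation nor a derivative of the unknown density.

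\section{A Gaussian Example}

We check~\eqref{eq:product} in closed form. Take $n=1$, $f=0$, $g=1$, $p_t=\mathcal N(0,a+t)$ and $q_t=\mathcal N(0,b+t)$, with $a,b>0$ and constant $\omega$. The product is proportional to $e^{-\lambda_tx^2/2}$ and the flow is $X_s^x=m_sx$, where
\[
  \lambda_t=\frac{\omega}{a+t}+\frac{1-\omega}{b+t},\qquad
  m_s=\exp\Bigl(\frac12\int_{t_0}^s\lambda_\tau\,d\tau\Bigr).
\]
If $\lambda_T>0$, the output $\xi/m_T$ is a centered Gaussian with precision $\lambda_Tm_T^2$. Formula~\eqref{eq:product} predicts the precision
\[
  \lambda_{t_0}+\int_{t_0}^T\omega(\omega-1)\Bigl(\frac1{a+s}-\frac1{b+s}\Bigr)^2m_s^2\,ds.
\]
The two agree, because the integrand equals $(\lambda_s'+\lambda_s^2)m_s^2=(\lambda_sm_s^2)'$.

For $a=3$, $b=1$ and $\omega=2$, we have $\lambda_t=(t-1)/((t+1)(t+3))$. When $t_0<1<T$, the product is not integrable at any $t\in[t_0,1]$, so the normalized path used in~\cite{jm} does not exist. Theorem~\ref{thm:const} still applies.

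\section{Conclusion}

The density sampled by deterministic CFG is a normalized geometric mean of two pullbacks. Computing one of them proves the path-integral formulas of Jiang and Ma for both constant and time-dependent guidance, under weaker hypotheses.

\textbf{Limitations and Future Work.} Like the original theorems, ours assume exact scores, continuous-time integration, and the existence of the guided flow. The proof relies on an invertible sampling map, so stochastic samplers would need a different argument.

\appendix
\section{Proofs of Main Results}
\label{app:proofs}

We prove Theorem~\ref{thm:pull} first. The other two theorems follow from it by substitution.

\subsection{Proof of Theorem~\ref{thm:pull} (Pullbacks Under the Guided Flow)}
\label{app:pull}

\noindent\textbf{Step 1: The flux of $p$.}
By~\eqref{eq:u}, we have $pu=fp-\frac12g^2\nabla p-\frac12g^2(\omega-1)\,p\nabla L$. By~\eqref{eq:fp}, the first two terms together have divergence $-\partial_sp$. Since $\nabla\cdot(p\nabla L)=pA^p$,
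\begin{equation}
  \partial_sp+\nabla\cdot(pu)=-\tfrac12g^2(\omega-1)A^p\,p.
  \label{eq:flux}
\end{equation}

\medskip\noindent\textbf{Step 2: The pullback of $p$.}
The product rule, \eqref{eq:liouville} and~\eqref{eq:flux} give
\begin{equation}
  \partial_sP_s=\bigl(\partial_sp+u\cdot\nabla p+p\,\nabla\cdot u\bigr)(X_s)\,J_s
  =-\tfrac12g^2(\omega-1)A^p_s(X_s)\,P_s.
  \label{eq:ode}
\end{equation}
Dividing by $P_s>0$ and integrating from $P_{t_0}=p_{t_0}$ proves~\eqref{eq:P}.

\medskip\noindent\textbf{Step 3: Symmetry.}
The exchange $(p,q,\omega)\mapsto(q,p,1-\omega)$ preserves (H1) and leaves $u$, hence $X$ and $J$, unchanged. It sends $P$ to $Q$, $\omega-1$ to $-\omega$, and $A^p$ to $-A^q$. It therefore turns~\eqref{eq:P} into~\eqref{eq:Q}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:const} (Constant Guidance)}
\label{app:const}

By change of variables, $X_T^{-1}(\xi)$ has density $\tilde r_T(X_T)J_T$. Writing $J_T=J_T^{\omega(T)}J_T^{1-\omega(T)}$, we obtain, for any schedule,
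\begin{equation}
  Z_T\,\hat r_{t_0}=P_T^{\omega(T)}Q_T^{1-\omega(T)}
  =P_T\Bigl(\frac{p_T(X_T)}{q_T(X_T)}\Bigr)^{\omega(T)-1}.
  \label{eq:mean}
\end{equation}
Now let $\omega$ be constant. Substituting~\eqref{eq:P} into the last expression gives~\eqref{eq:laplace}. Substituting~\eqref{eq:P} and~\eqref{eq:Q} into the middle expression gives~\eqref{eq:product}, because
\[
  \omega(\omega-1)A^p+(1-\omega)\,\omega A^q=\omega(\omega-1)(A^p-A^q)=\omega(\omega-1)\|\nabla L\|^2.
\]
If $p_T=q_T$, the ratio is one and $Z_T=\int p_T=1$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:time} (General Schedules)}
\label{app:time}

Substitute~\eqref{eq:P} into the last expression of~\eqref{eq:mean}. The case $p_T=q_T$ is as above. \hfill$\square$

\section{Nondifferentiable Drifts}
\label{app:rough}

This appendix is not needed when $f$ is as in Section~\ref{sec:prelim}. Suppose that $f$ is only Borel and locally bounded, and that~\eqref{eq:fp} holds in the sense of distributions on $\Omega=(t_0,T)\times\R^n$. Keep the other hypotheses. Identity~\eqref{eq:flux} then holds in distributions, with right-hand side $cp$, where $c=-\frac12g^2(\omega-1)A^p$. Only the conclusion of~\eqref{eq:ode} needs a new justification, for which we use the standard device of transporting a test function.

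The map $\Phi(s,x)=(s,X_s^x)$ is a locally Lipschitz bijection of $\Omega$, hence a homeomorphism by invariance of domain. Put $Y_s=X_s^{-1}$. Then $DY_s=(DX_s)^{-1}\circ Y_s$ is jointly continuous, and for $x=Y_s(y)$,
\[
  Y_{s'}(y)-Y_s(y)=Y_{s'}(X_s^x)-Y_{s'}(X_{s'}^x)=O(|s-s'|)
\]
locally uniformly. Thus $\Phi^{-1}$ is also locally Lipschitz, and in particular it preserves null sets.

For $\psi\in C_c^\infty(\Omega)$, the function $\varphi=\psi\circ\Phi^{-1}$ is Lipschitz with compact support. By mollification, it is an admissible test function in~\eqref{eq:flux}. Rademacher's theorem and the chain rule give $(\partial_s\varphi+u\cdot\nabla\varphi)\circ\Phi=\partial_s\psi$ almost everywhere. Substituting $y=X_s^x$, we find
\[
  0=\iint p\,(\partial_s\varphi+u\cdot\nabla\varphi+c\varphi)\,dy\,ds
   =\iint P\,\bigl(\partial_s\psi+(c\circ\Phi)\,\psi\bigr)\,dx\,ds.
\]
Hence $P_s(x)-\int_{t_0}^sc_\tau(X_\tau^x)P_\tau(x)\,d\tau$ has zero distributional derivative in $s$. This function is continuous on $[t_0,T]\times\R^n$, since $c$ is locally bounded and continuous in space. It is therefore independent of $s$ for every $x$. This is the integral form of $\partial_sP_s=c_s(X_s)P_s$, and the rest of Appendix~\ref{app:proofs} applies unchanged. \hfill$\square$

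\end{document}
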